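\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\sys}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{On the universality of the \emph{matching conditions} and the regularity of \emph{simple} Lyapunov functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Grillo, Salomone and Zuccalli proved that Chang's matching conditions characterize the simple (kinetic plus potential) positive definite functions that some feedback turns into Lyapunov functions. In this paper we show that these conditions are universal. To every finite system of first order polynomial partial differential equations (PDEs) we associate a linearly controllable polynomial mechanical system, which has a local simple Lyapunov function of class $C^r$ if and only if the PDEs have a local solution of class $C^{r+2}$. Here $r$ is $\infty$, $\omega$, or any integer above a bound that depends only on the numbers of variables, unknowns and equations. We deduce that, for such mechanical systems with many degrees of freedom, formal, smooth and analytic energy shaping are different problems, and that simple Lyapunov functions may exist in every finite class $C^r$ when no smooth one does. We also give a compact family of analytic, linearly controllable systems in which those having a smooth local simple Lyapunov function form a non-Borel set.
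\end{abstract}

\section{Introduction}

The \emph{energy shaping} methods stabilize an underactuated mechanical system by a feedback for which a new energy is a Lyapunov function \cite{akw,blm,osgb}. The new energy is usually required to be \emph{simple}, i.e. the sum of a kinetic and a potential term, and it must solve a set of PDEs, the \emph{matching conditions}. Chang reduced these to a particularly economical form \cite{chang}. Grillo, Salomone and Zuccalli \cite{gsz} then showed that Chang's equations cannot be avoided: every smooth simple Lyapunov function solves them, whatever the procedure that produced it. In their terminology, the simple controlled Hamiltonians (CH) method and the simple Lyapunov constraint based (LCB) method are equivalent, and both are maximal among the methods that use such functions.

One would like to improve this result by replacing the PDEs with a criterion on the given system. For one degree of underactuation, and energies with a non-degenerate minimum, this has been done: the answer can be read from the linearization, and linear controllability is enough \cite{chang}. For higher underactuation, the main tool has been the formal theory of PDEs, which constructs power series solutions and proves their convergence under regularity hypotheses \cite{glm,lewis}. In this way Ng, Chang and Labahn obtained sufficient conditions for two degrees of underactuation \cite{ncl}. Once a suitable solution of the kinetic equation is given, the analytic criterion for the potential equation is also valid in the smooth category \cite{gsz2}. These results may suggest that the class of functions in which one works is a technical matter, and that a long enough list of integrability and positivity conditions would settle the general case.

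The main goal of this paper is to show that both expectations fail, because the matching conditions contain every polynomial system of PDEs. Given such a system, of first order, we construct a linearly controllable polynomial mechanical system with the following property (Theorem \ref{main}). Each of its local simple Lyapunov functions of class $C^r$ determines a solution of the PDEs of class $C^{r+2}$, and all these solutions arise in this way. This holds for $r=\infty$, $r=\omega$ and all sufficiently large integers $r$. We call it \emph{universality}, by analogy with Mn\"ev's theorem \cite{mnev}. As a consequence (Theorem \ref{gaps}), there are linearly controllable polynomial systems with:
\begin{itemize}
\item a smooth simple Lyapunov function, but no analytic one;
\item a formal solution of the matching conditions with a non-degenerate minimum, but no smooth simple Lyapunov function;
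\item a simple Lyapunov function of class $C^r$ but none of class $C^{r+1}$, for any given large $r$;
\item a simple Lyapunov function of each finite class $C^r$, but no smooth one.
\end{itemize}
We are not aware of previous examples of any of these kinds. The first one shows that the maximality theorem of \cite{gsz} is lost if the methods are restricted to analytic energies. The last one shows that it is also lost if the competing methods may use energies of finite smoothness, however high. Finally, solvability in the smooth class is not a Borel property of the system (Theorem \ref{borel}). So, even for analytic systems, no countable combination of equalities and inequalities among Taylor coefficients characterizes it.

All our statements are local. The examples are large: with $m$ actuators, their degree of underactuation is at least $12m+4$. Their potential is given by a formula, whereas their kinetic energy comes from a classical type of dimension count in jet spaces. The closest precedent for this step is the theorem of Kruglikov and Matveev \cite{km} that generic metrics have no non-trivial integrals polynomial in the momenta. We need a version in which the conservation law is only imposed along an unknown subbundle. The idea of using PDEs to impose arithmetic conditions on Taylor coefficients, which appears in Section \ref{taylor}, is due to Denef and Lipshitz \cite{dl}.

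\bigskip

The plan is the following. Section 2 recalls the matching conditions and fixes the class of PDEs to be encoded. In Section 3 we find a kinetic energy for which the kinetic equation can be completely solved. In Section 4 we encode the PDEs in the potential equation. The universality theorem and its consequences are in Section 5.

We shall freely use the Tarski--Seidenberg theorem and the dimension theory of semialgebraic sets \cite[Ch. 2]{bcr}, the Kalman and Hautus tests for controllability, and Borel's lemma (every formal power series is the Taylor series of a smooth function).

\bigskip

\textbf{Basic notation.} We write $\N=\{0,1,2,\dots\}$. Smooth means $C^\infty$, and $C^\omega$ means real analytic; for $r=\infty,\omega$ we put $r+1=r+2=r$. A smooth function is \emph{flat} if its Taylor series at the origin is zero. A \emph{form} is a homogeneous polynomial in the momenta whose coefficients depend on the positions. The canonical Poisson bracket is $\{f,g\}=\partial_q f\cdot\partial_p g-\partial_p f\cdot\partial_q g$.

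\section{Some preliminary facts}

\subsection{Simple Lyapunov functions}

Let $Q$ be a ball around the origin of $\R^k\times\R^m$, with coordinates $q=(x,y)$ and conjugate momenta $(p,\eta)$. All our underactuated systems will be given by
\begin{equation}
H=G(x,p)+\tfrac12|\eta|^2+h(x,y),\qquad W=\operatorname{span}\{dy^1,\dots,dy^m\},\label{H}
\end{equation}
where $G$ is a positive definite quadratic form and $dh(0)=0$. Thus, a control force is added to $\dot\eta$, and $k$ is the degree of underactuation.

A simple function is the sum of a positive definite quadratic form in $(p,\eta)$ and a function of $q$. Completing squares, it can be uniquely written as
\begin{equation}
\hat H=K(q,p)+\tfrac12\,\psi\cdot\mathbb M(q)\,\psi+\hat h(q),\qquad\psi:=\eta-S(q)\,p,\label{Hhat}
\end{equation}
with $K$ and $\mathbb M$ positive definite and $S$ an $m\times k$ matrix (compare \cite[Section 2.1]{gsz2}). All of them are as regular as $\hat H$. The orthogonal complement of $W$ with respect to the kinetic term of $\hat H$ is $\hat W=\{\psi=0\}$, and the matching conditions, in the form obtained in \cite[Section 5]{gsz}, are
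\begin{equation}
\{\hat H,H\}=0\quad\text{on }\hat W.\label{mc}
\end{equation}

\begin{definition}\label{slf}
Let $r\in\{2,3,\dots,\infty,\omega\}$. A \textbf{simple Lyapunov function} of class $C^r$ for \eqref{H} is a simple $C^r$ function $\hat H$, defined for $q$ near $0$, which satisfies \eqref{mc}, $\hat h(0)=0$ and $\hat h(q)>0$ for $q\neq0$. It is \textbf{non-degenerate} if the Hessian of $\hat h$ at $0$ is positive definite. The matching conditions are \textbf{formally solvable} if there is a smooth simple function with all these properties, non-degeneracy included, except that the coefficients of $\{\hat H,H\}|_{\hat W}$, as a polynomial in $p$, are only required to be flat.
\end{definition}

\begin{remark}\label{feedback}
By \cite[Section 5]{gsz}, the simple CH and LCB methods give some control law around the origin if and only if a smooth function as above exists. The name is equally justified for finite $r$. If \eqref{mc} holds, then $\{\hat H,H\}=\psi\cdot\Phi$ with $\Phi$ of class $C^{r-1}$ and $\Phi(0)=0$, and the force $-\mathbb M^{-1}(\Phi+\psi)$ gives $d\hat H/dt=-|\psi|^2$. Conversely, as observed in \cite{gsz}, on $\hat W$ we have $d\hat H/dt=\{\hat H,H\}$ for every force. This function is odd in the momenta, so it can be non-positive only if it vanishes.
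\end{remark}

The middle term of \eqref{Hhat} has zero differential along $\hat W$. Hence, defining
\[
\D f:=\{f,G\}+(Sp)\cdot\partial_yf\qquad\text{for } f=f(x,y,p),
\]
the cubic and linear parts of \eqref{mc} are the \emph{kinetic} and \emph{potential} equations
\begin{align}
\D K&=0,\label{kin}\\
\D\hat h&=\partial_xh\cdot\partial_pK.\label{pot}
\end{align}

\subsection{Differential systems}

\begin{definition}
A \textbf{differential system} $\sys$ of size $(\nu,\mu,L)$ is a set of $L$ equations
\[
R(z,u,Du)=0,\qquad z\in\R^\nu,\quad u(z)\in\R^\mu,
\]
polynomial in $(u,Du)$, whose coefficients are real power series in $z$ converging on the open unit polydisc. We call $\sys$ \textbf{polynomial} if these coefficients are polynomials. By a solution we mean a germ of solution at $z=0$, and by a formal solution, one in $\R[[z]]^\mu$.
\end{definition}

Equations of higher order can be put in this form by taking derivatives as new unknowns. We say that $\sys$ is \emph{normalized} if $R(0,0,0)=0$ and all its formal or $C^2$ solutions satisfy $u(0)=0$ and $Du(0)=0$.

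\begin{lemma}\label{norm}
For every $\sys$ there is a normalized system $\widetilde\sys$ of size $(\nu+1,\mu,L+\mu)$, polynomial if $\sys$ is, whose solutions correspond bijectively to those of $\sys$, both formally and in each class $C^r$ with $r\in\{2,3,\dots,\infty,\omega\}$.
\end{lemma}

\emph{Proof.} Let $j$ bound the degree of $R$ in $(u,Du)$, add a variable $z_*$, and consider
\begin{equation}
z_*\,\partial_{z_*}\tilde u-2\tilde u=0,\qquad z_*^{2j+2}\,R\big(z,\tilde u/z_*^2,D_z\tilde u/z_*^2\big)=0.\label{tilde}
\end{equation}
The first equation gives $\tilde u=z_*^2u_\pm(z)$ for $\pm z_*>0$, and the continuity of $\partial_{z_*}^2\tilde u$ gives $u_+=u_-=:u$. For formal series it gives $\tilde u=z_*^2u(z)$ directly. The second equation says that $u$ solves $\sys$.\ \ \ $\square$

\section{The kinetic equation}

Eq. \eqref{kin} says, in particular, that $\{K,G\}$ vanishes on $\ker S$. About this subspace we only know that its codimension is at most $m$. We shall see that this information is enough, provided that $G$ is well chosen. Along this section we fix
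\begin{equation}
m\geq1,\qquad d\geq6m+2,\qquad\delta:=d(d+1)/2,\qquad N:=3\delta d.\label{numbers}
\end{equation}

\subsection{A \emph{rigid} quadratic form}

\begin{lemma}\label{count}
Let $P,P'$ be finite dimensional vector spaces, and let $\mathsf a(\zeta):P\to P'$ be linear maps depending linearly on $\zeta\in\R^d$. Suppose that $\dim\ker\mathsf a(\zeta_0)\leq e$ for some $\zeta_0\neq0$. Then the homogeneous polynomials $U:\R^d\to P$ of degree $j$ with $\mathsf a(\partial)U=0$ form a space of dimension at most
\[
e\binom{j+d-1}{d-1}+\dim P\,\binom{j+d-2}{d-2}.
\]
\end{lemma}

\emph{Proof.} After a linear change of variables, $\zeta_0=(1,0,\dots,0)$. Let $\Pi$ be a projection of $P$ onto $\ker\mathsf a(\zeta_0)$. It suffices to see that $U$ is determined by $\Pi U$ and $U|_{x^1=0}$. Suppose that both vanish and $U\ne0$, and let $(x^1)^iU_i(x^2,\dots,x^d)$, $i\geq1$, be the term of lowest degree in $x^1$. The coefficient of $(x^1)^{i-1}$ in the equation gives $\mathsf a(\zeta_0)U_i=0$. Then $U_i=\Pi U_i=0$, a contradiction.\ \ \ $\square$

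\begin{proposition}\label{rigid}
There are a quadratic form $\Gamma(x,p)$ on $T^*\R^d$, with polynomial coefficients and $\Gamma(0,p)=|p|^2/2$, and a ball $B$ around $0$ on which $\Gamma$ is positive definite, such that the following holds. Let $V\subset B$ be open and let $E\subset T^*V$ be a $C^N$ subbundle of codimension $m$.
\begin{description}
\item[(a)] If $\ell$ is a linear form and $\lambda$ is a function, both of class $C^N$ over $V$, and $\{\ell,\Gamma\}+\lambda\Gamma$ vanishes on $E$, then $\ell=0$.
\item[(b)] If $K$ is a quadratic form of class $C^N$ over $V$ and $\{K,\Gamma\}$ vanishes on $E$, then for each $x\in V$ there is $c\in\R$ such that $\partial_p(K-c\Gamma)=0$ on $E_x$.
\end{description}
\end{proposition}

\emph{Proof.} We shall show that the jets of $\Gamma$ that allow a counterexample are too few. Put
\[
n_N:=\binom{N+d}{d},\qquad t_N:=\binom{N+d-1}{d-1},\qquad\text{so that}\quad n_N=(3\delta+1)\,t_N.
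\]
The space $J$ of $N$-jets at $0$ of quadratic forms has dimension $\delta n_N$. We identify jets with Taylor polynomials.

Let $\sigma^1,\dots,\sigma^m$ be $N$-jets of linear forms, independent at $x=0$, and let $E_0$ be their common kernel at that point. We say that a form \emph{vanishes to order $j$ along $\sigma$} if it belongs to the ideal generated by the $\sigma^\alpha$ and the monomials of degree $j$ in $x$. Call a jet $\Gamma\in J$ \emph{bad} if, for some $\sigma$, one of the following occurs:
\begin{description}
\item[(a$'$)] there are $N$-jets $\ell,\lambda$, with $\ell(0,\cdot)\neq0$, such that $\{\ell,\Gamma\}+\lambda\Gamma$ vanishes to order $N$ along $\sigma$;
\item[(b$'$)] there is an $N$-jet $K$ such that $\{K,\Gamma\}$ vanishes to order $N$ along $\sigma$ and, for some $\zeta\in\R^d$, the linear functions $\zeta\cdot\partial_p\Gamma(0,\cdot)$ and $\zeta\cdot\partial_pK(0,\cdot)$ are independent on $E_0$.
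\end{description}
The set of bad jets is semialgebraic. Let us bound its dimension.

In case (a$'$), regard $(\sigma,\ell,\lambda)$ as a parameter, ranging over a set of dimension $(md+d+1)n_N$, and $\Gamma$ as the unknown. In case (b$'$), regard $\sigma$ as the parameter, which gives dimension $md\,n_N$, and $(K,\Gamma)$ as the unknown. The unknown takes values in a space $P$ with $\dim P\leq2\delta$. Fix the parameter. Let $\mathcal V_j$ be the set of $j$-jets of the unknown that satisfy the conditions at $x=0$, and for which the relevant form vanishes to order $j$ along $\sigma$.

For $1\le j\le N$, two points in a fiber of $\mathcal V_j\to\mathcal V_{j-1}$ differ by a homogeneous polynomial $U$ of degree $j$. Subtract their equations, evaluate on a formal section of $\{\sigma=0\}$ through an arbitrary point of $E_0$, and take the terms of degree $j-1$ in $x$. The result is $\mathsf a(\partial)U=0$, where, respectively,
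\begin{align*}
\mathsf a(\zeta)\,\Gamma'&=-(\zeta\cdot\partial_p\ell)\,\Gamma'\big|_{E_0},\\
\mathsf a(\zeta)(K',\Gamma')&=\big[(\zeta\cdot\partial_p\Gamma)\,K'-(\zeta\cdot\partial_pK)\,\Gamma'\big]\big|_{E_0},
\end{align*}
with $\ell,\Gamma,K$ evaluated at $x=0$. (The term quadratic in $U$ has degree $2j-1\geq j$.) The quadratic polynomials in $p$ that are homogeneous and vanish on $E_0$ span a space of dimension at most $md$. So, in the first case, Lemma \ref{count} applies with $e=md$. In the second, take $\zeta$ as in (b$'$). By unique factorization, an element of the kernel restricts on $E_0$ to $(\zeta\cdot\partial_pK,\zeta\cdot\partial_p\Gamma)$ times a linear function. So the lemma applies with $e=2md+d$.

Adding the dimensions of the successive fibers, $\dim\mathcal V_N\leq e\,n_N+2\delta t_N$. Now add the dimension of the parameter. Since $(3m+1)d\leq\delta-1$ by \eqref{numbers}, the set of bad jets has dimension at most
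\[
(3m+1)d\,n_N+2\delta t_N\leq\delta n_N-(\delta+1)t_N<\delta n_N-\delta.
\]
Its closure has the same dimension, while the jets with $\Gamma(0,p)=|p|^2/2$ form an affine space of dimension $\delta n_N-\delta$. Choose a polynomial $\Gamma$ in this affine space and outside that closure. For $x$ in a small ball $B$, the form $\Gamma(x,\cdot)$ is positive definite, and the jet of $\Gamma$ at $x$, translated to the origin, is not bad.

Locally $E=\{\sigma=0\}$, with $\sigma$ of class $C^N$, and a $C^{N-1}$ form vanishing on $E$ is a combination of the $\sigma^\alpha$ with $C^{N-1}$ forms as coefficients. Taking Taylor polynomials at any $x\in V$ gives (a). In the situation of (b), it shows that the linear maps
\[
T\zeta:=\zeta\cdot\partial_p\Gamma|_{E_x},\qquad T'\zeta:=\zeta\cdot\partial_pK|_{E_x}
\]
have dependent values for all $\zeta$. So $T'\zeta=c(\zeta)\,T\zeta$ outside $\ker T$. If $T\zeta_1$ and $T\zeta_2$ are independent, linearity gives $c(\zeta_1)=c(\zeta_1+\zeta_2)=c(\zeta_2)$. As $T$ has rank $d-m\geq2$, the function $c$ is constant and $T'=cT$. This is (b).\ \ \ $\square$

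\subsection{Two rigid blocks}

From now on, $k=2d$, $x=(x_1,x_2)\in B\times B$, $p=(p_1,p_2)$ and
\begin{equation}
G=G_1+G_2,\qquad G_1:=\Gamma(x_1,p_1),\quad G_2:=\Gamma(x_2,p_2).\label{G}
\end{equation}

\begin{proposition}\label{blocks}
A pair $(K,S)$ of class $C^{N+1}$ solves \eqref{kin} if and only if
\[
K=c_1(q)\,G_1+c_2(q)\,G_2\qquad\text{with}\qquad\D c_1=\D c_2=0.
\]
\end{proposition}

\emph{Proof.} Write $Sp=S_1p_1+S_2p_2$ and $\D=\D_1+\D_2$, with $\D_if:=\{f,G_i\}+(S_ip_i)\cdot\partial_yf$. These derivations annihilate $G_1$ and $G_2$, which proves sufficiency.

For necessity, split $K=K_1+K_{12}+K_2$ into terms of bidegrees $(2,0)$, $(1,1)$ and $(0,2)$ in $(p_1,p_2)$. Then \eqref{kin} consists of
\begin{equation}
\D_1K_1=0,\qquad\D_1K_{12}+\D_2K_1=0,\label{bideg}
\end{equation}
and the two equations obtained by exchanging the blocks. Around each point of an open dense set, $S_1$ has constant rank, so $\ker S_1$ contains a $C^{N+1}$ subbundle $E$ of codimension $m$. On $E$ we have $\D_1f=\{f,G_1\}$. Thus, Proposition \ref{rigid} can be applied for each fixed $(x_2,y)$.

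By part (b), $K_1=c_1G_1+\Lambda$, where $E$ is contained in the kernel of $\Lambda$. The function $c_1$ is $C^{N+1}$, since it equals $K_1/G_1$ on any non-vanishing section of $E$. Around each point of a smaller open dense set, $\Lambda$ has constant rank $\rho$, so
\[
\Lambda=\tfrac12\sum_{i=1}^\rho\epsilon_i\ell_i^2,\qquad\epsilon_i=\pm1,
\]
with independent $C^{N+1}$ linear forms $\ell_i(q,p_1)$ that vanish on $E$. The first equation in \eqref{bideg} reads
\[
(\D_1c_1)\,G_1+\sum_i\epsilon_i\ell_i\,\D_1\ell_i=0.
\]
As $G_1$ is positive definite, the linear form $\D_1c_1$ vanishes wherever all the $\ell_i$ do. Hence $\D_1c_1=\sum_i\lambda_i\ell_i$, with $\lambda_i$ of class $C^N$, and
\[
\sum_i\ell_i\,(\lambda_iG_1+\epsilon_i\D_1\ell_i)=0.
\]
Differentiate this with respect to $p_1$ at a point of $E$. By the independence of the $\ell_i$, each form $\lambda_iG_1+\epsilon_i\{\ell_i,G_1\}$ vanishes on $E$. Part (a) gives $\ell_i=0$, which means that $\rho=0$. By density, $K_1=c_1G_1$ and $\D_1c_1=0$ everywhere.

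Now write $K_{12}=\sum_j\ell'_j(q,p_1)\,p_{2,j}$ and $\D_2c_1=\sum_j\lambda'_j(q)\,p_{2,j}$. The second equation in \eqref{bideg} becomes $\D_1\ell'_j+\lambda'_jG_1=0$ for all $j$. By part (a) and density, $\ell'_j=0$, and then $\lambda'_j=0$. So $K_{12}=0$ and $\D c_1=0$. The second block is treated in the same way.\ \ \ $\square$

\bigskip

Since $p\mapsto\partial_pG$ is an isomorphism, giving $S$ is the same as giving functions $s_i(q)\in\R^m$, $i=1,\dots,k$, through
\begin{equation}
Sp=\sum_is_i\,\partial_{p_i}G.\label{S}
\end{equation}
Here and below, $x^i$ and $p_i$ denote individual coordinates. Define the vector fields $X_i:=\partial_{x^i}+s_i\cdot\partial_y$. On functions of $q$ we have $\D=\sum_i(\partial_{p_i}G)X_i$. Let $[i]\in\{1,2\}$ be the block that contains $x^i$. Concluding, in class $C^{N+1}$, the matching conditions are equivalent to $K=c_1G_1+c_2G_2$ together with
\begin{equation}
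X_ic_1=X_ic_2=0,\qquad X_i\hat h=c_{[i]}\,\partial_{x^i}h,\qquad i=1,\dots,k.\label{red}
\end{equation}
The metric no longer appears in these equations.

\section{The potential equation}

\subsection{The mechanical system related to a differential system}

Let $\sys$ be a normalized system of size $(\nu,\mu,L)$. We take $m:=\nu+\mu+\nu\mu+2$ actuated coordinates
\[
y=(\bar y,w_1,w_2),\qquad\bar y=(Z,u,v)\in\R^\nu\times\R^\mu\times\R^{\mu\times\nu},
\]
and $d:=2\max\{3m+1,\ \nu+\mu+L+2\}$. Let $G$ be given by \eqref{G}. We divide each block of unactuated coordinates into two halves. The first halves of $x_1$ and $x_2$ are denoted, respectively, by
\[
(z,z',a)\in\R^\nu\times\R^{d/2-\nu-1}\times\R\qquad\text{and}\qquad(\tau,b)\in\R^{d/2-1}\times\R,
\]
and together they form $\xi=(z,z',a,\tau,b)\in\R^d$. The second halves form $\chi\in\R^d$, ordered so that $\xi_j$ and $\chi_j$ lie in the same block. Define
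\begin{equation}
F(z,\bar y):=\big(\,Z+z,\ \ Z_1^2+z_1^2,\ \ 2u+v(z-Z),\ \ R(Z,u,v),\ \ 0\,\big)\in\R^{d/2-1},\label{F}
\end{equation}
where the last entry stands for as many zeros as needed. For $\varepsilon>0$, our potential is
\begin{equation}
\begin{aligned}
h:={}&|z|^2+|z'|^2+|\tau|^2+\tau\cdot F(z,\bar y)\\
&+\tfrac12(b^2-a^2)+w_1(a-b)\\
&+\varepsilon\sum_{j=1}^d\big(\xi_j\chi_j+\tfrac j2\chi_j^2\big)+w_2\sum_{j=1}^d\chi_j.
\end{aligned}\label{h}
\end{equation}
It is analytic on a ball $Q\subset B\times B\times\R^m$ of radius less than $1$, and $dh(0)=0$. The first line contains the PDEs, with $\tau$ acting as a Lagrange multiplier. The second one will exclude the case $c_1=c_2$, in which the multiplier imposes no PDE. The third one provides controllability.

\begin{lemma}\label{ctrl}
The system given by \eqref{H}, \eqref{G} and \eqref{h} is linearly controllable at the origin for all $\varepsilon$ outside a finite set, which depends only on the size of $\sys$.
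\end{lemma}

\emph{Proof.} The linearized unactuated equations are $\ddot x=-\mathbb Ax-\mathbb By$, and $\ddot y$ can be freely assigned. By the Hautus test, it suffices that the pair $(\mathbb A,\mathbf b)$ be controllable, where $\mathbf b$ is the column of $\mathbb B$ corresponding to $w_2$. In the coordinates $(\xi,\chi)$,
\[
\mathbb A=\begin{pmatrix}\mathbb A_0&0\\0&0\end{pmatrix}+\varepsilon\mathbb A_1,\qquad
\mathbb A_1=\begin{pmatrix}0&I\\I&\operatorname{diag}(1,\dots,d)\end{pmatrix},\qquad
\mathbf b=\begin{pmatrix}0\\\mathbf 1\end{pmatrix},
\]
where $\mathbb A_0$ does not depend on $R$. The Kalman determinant of $(\mathbb A,\mathbf b)$ is a polynomial in $\varepsilon$, and its coefficient of degree $k(k-1)/2$ is the Kalman determinant of $(\mathbb A_1,\mathbf b)$. The matrix $\mathbb A_1$ is a direct sum of $2\times2$ blocks, with pairwise coprime characteristic polynomials $t^2-jt-1$, and $(0,1)$ is a cyclic vector for each of them. So that coefficient is not zero.\ \ \ $\square$

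\bigskip

Put $\gamma_j:=2$ for $j\leq d/2$ and $\gamma_j:=1$ for $j>d/2$, and consider
\[
\varphi_0(x):=2|z|^2+2|z'|^2+|\tau|^2+3a^2-4ab+\tfrac32b^2+\varepsilon\sum_{j=1}^d\gamma_j\big(\xi_j\chi_j+\tfrac j2\chi_j^2\big).
\]
The quadratic function
\begin{equation}
\varphi_0(x)+2\sum_{i=1}^\nu\tau_iz_i\label{quad}
\end{equation}
is positive definite in $\xi$ when $\varepsilon=0$. Completing squares in $\chi$, we see that it is positive definite in $x$ for all small $\varepsilon>0$. We fix such an $\varepsilon$, outside the finite set of Lemma \ref{ctrl} and depending only on the size of $\sys$.

\subsection{From solutions to Lyapunov functions}

\begin{proposition}\label{forward}
If $\sys$ has a solution of class $C^{r+2}$, with $r\in\{2,3,\dots,\infty,\omega\}$, then the mechanical system has a non-degenerate simple Lyapunov function of class $C^r$. If $\sys$ has a formal solution, then the matching conditions are formally solvable.
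\end{proposition}

\emph{Proof.} Given a solution $u$, take $c_1:=2$, $c_2:=1$ and
\[
\bar f(z):=(z,u(z),Du(z)),\qquad f(x):=(\bar f(z),\,4a-2b,\,0),
\]
\[
\varphi(x):=\varphi_0(x)+\tau\cdot F(z,\bar f(z)).
\]
Since $F(z,\bar f(z))=(2z,2z_1^2,2u(z),0,0)$, we have
\begin{equation}
D\big[F(z,\bar f(z))\big]=2\,(\partial_zF)(z,\bar f(z)),\label{two}
\end{equation}
where $\partial_zF$ is taken with $\bar y$ fixed. It follows that
\begin{equation}
\partial_{x^i}\varphi(x)=c_{[i]}\,(\partial_{x^i}h)(x,f(x)),\qquad i=1,\dots,k.\label{graph}
\end{equation}
Indeed, for the coordinates $z$ this is \eqref{two}. For $a$ and $b$ it amounts to $6a-4b=2(w_1-a)$ and $3b-4a=b-w_1$, with $w_1=4a-2b$. For $z'$, $\tau$ and $\chi$ it is immediate.

Now define
\[
\hat h:=\varphi(x)+\tfrac12|y-f(x)|^2,\qquad
s_i:=\partial_{x^i}f+c_{[i]}\int_0^1(\partial_y\partial_{x^i}h)\big(x,f+t(y-f)\big)\,dt.
\]
Then, by \eqref{graph},
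\[
X_i\hat h=\partial_{x^i}\varphi+c_{[i]}\big[(\partial_{x^i}h)(x,y)-(\partial_{x^i}h)(x,f)\big]=c_{[i]}\,\partial_{x^i}h.
\]
So, with $S$ given by \eqref{S}, the $C^r$ function
\begin{equation}
\hat H=2G_1+G_2+\tfrac12|\eta-Sp|^2+\hat h\label{sol}
\end{equation}
satisfies \eqref{kin} and \eqref{pot}. Since $u(0)=0$ and $Du(0)=0$, we have $f(0)=0$, and the second order Taylor polynomial of $\varphi$ is \eqref{quad}. Hence $\hat h(0)=0$ is a non-degenerate minimum.

Given a formal solution, use the same formulas with a smooth $u$ having that Taylor series. Then \eqref{kin} still holds exactly, while \eqref{two}, \eqref{graph} and \eqref{pot} hold up to flat terms.\ \ \ $\square$

\subsection{From Lyapunov functions to solutions}

In the converse we assume neither that the minimum is non-degenerate nor that the fields $X_i$ span an integrable distribution.

\begin{proposition}\label{backward}
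Every simple Lyapunov function of class $C^r$, with $r\in\{N+1,N+2,\dots,\infty,\omega\}$, determines a solution of $\sys$ of class $C^{r+2}$. For the function \eqref{sol}, this is the solution from which it was built.
\end{proposition}

\emph{Proof.} By Proposition \ref{blocks}, Eqs. \eqref{red} hold. Every sufficiently short piecewise smooth path $x(t)$ starting at $0$ has a \emph{lift} $(x(t),y(t))$, defined by
\[
\dot y=\sum_is_i(x,y)\,\dot x^i,\qquad y(0)=0.
\]
All paths below are taken that short. By \eqref{red}, the functions $c_1,c_2$ are constant along lifts. We use the same letters for their values at the origin, which are positive. Also,
\begin{equation}
\hat h(\text{endpoint of the lift})=\int\sum_ic_{[i]}\,\partial_{x^i}h\;dx^i,\label{work}
\end{equation}
the integral being taken along the lift. Put $\kappa:=c_1/c_2$. We apply \eqref{work} to three kinds of paths. In each case, the components of $x$ that are not mentioned are kept equal to zero.

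\emph{Step 1: $\kappa\neq1$.} Along $a=b=t$, the integrand is $(c_1-c_2)(w_1-t)\,dt$. If $c_1=c_2$, then $\hat h$ vanishes along the whole lift, against Definition \ref{slf}.

\emph{Step 2: over the $z$-space, the lifts lie on a graph.} On this space $\partial_zh=2z$, so $\hat h=c_1|z|^2$ along lifts. The lift of a closed path therefore ends at a zero of $\hat h$, i.e. at the origin. By uniqueness for ordinary differential equations, the endpoint of a lift depends only on the endpoint $z$ of the path. Denote its $y$-component by $f(z)$. Appending short segments to a path, we see that $f$ is Lipschitz and satisfies
\[
\partial_{z_i}f=s_i(z,f(z)),\quad i=1,\dots,\nu,\qquad f(0)=0.
\]
Thus $f$ is of class $C^{r+1}$. (For $r=\omega$, lift the segments $[0,z]$ and use analytic dependence on parameters.) Let $\bar f=(Z,u,v)$ be the $\bar y$-component of $f$.

\emph{Step 3: the equation for $\bar f$.} Fix a path $\mathcal C$ from $0$ to $z$ in the $z$-space, an index $l$ and a small number $\theta$. Consider the loop that follows $\mathcal C$, moves $\tau_l$ from $0$ to $\theta$, follows $\mathcal C$ backwards, and returns $\tau_l$ to $0$. By Gronwall's inequality, its lift stays within $O(\theta)$ of the graph of $f$, and ends within $O(\theta)$ of the origin. As $d\hat h(0)=0$, the left-hand side of \eqref{work} is $O(\theta^2)$. Up to $O(\theta^2)$, the four sides of the loop contribute
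\[
c_1|z|^2,\qquad c_2\theta F_l(z,\bar f(z)),\qquad-c_1|z|^2-c_1\theta\int_{\mathcal C}(\partial_zF_l)(z,\bar f)\cdot dz,\qquad0
\]
to the right-hand side; for the last one we use $F(0,0)=0$. The coefficient of $\theta$ must vanish, so
\[
F_l(z,\bar f(z))=\kappa\int_{\mathcal C}(\partial_zF_l)(z,\bar f)\cdot dz.
\]
Since $\mathcal C$ and $l$ are arbitrary,
\begin{equation}
D\big[F(z,\bar f(z))\big]=\kappa\,(\partial_zF)(z,\bar f(z)).\label{kappa}
\end{equation}

It remains to read \eqref{kappa} for each entry of \eqref{F}, using $\bar f(0)=0$. The first entry gives $Z=(\kappa-1)z$. The second gives $(\kappa-1)^2+1=\kappa$. By Step 1, this forces $\kappa=2$, and so $Z=z$. The third entry now gives $Du=v$. The fourth says that $R(z,u,Du)$ is constant, hence equal to $R(0,0,0)=0$. Thus $u$ solves $\sys$, and it is of class $C^{r+2}$ because $Du=v$ is of class $C^{r+1}$.

Finally, for \eqref{sol}, the identity $\hat h=2|z|^2$ of Step 2 holds only on the graph used in its construction. This proves the last assertion.\ \ \ $\square$

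\section{Universality and its consequences}

\subsection{The universality theorem}

Combining Lemmas \ref{norm} and \ref{ctrl} with Propositions \ref{forward} and \ref{backward}, and taking $r_0:=N+1$, we arrive at our main result.

\begin{theorem}\label{main}
For each size $(\nu,\mu,L)$ there exist integers $k,m,r_0$, a ball $Q\subset\R^{k+m}$ and a kinetic term $G$ with polynomial coefficients, with the following property. For every differential system $\sys$ of that size there is an analytic potential $h$ on $Q$, polynomial if $\sys$ is, such that:
\begin{enumerate}
\item the system \eqref{H} is linearly controllable at the origin;
\item for each $r\in\{r_0,r_0+1,\dots,\infty,\omega\}$, it has a simple Lyapunov function of class $C^r$ if and only if $\sys$ has a solution of class $C^{r+2}$; moreover, each such function determines a solution, and each such solution is determined by a non-degenerate one;
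\item its matching conditions are formally solvable if $\sys$ has a formal solution.
\end{enumerate}
\end{theorem}

\begin{remark}\label{dep}
The potential is \eqref{h}, applied to the system \eqref{tilde}. The original equations enter it only through terms of order at least three. So the linearization of the mechanical system depends only on the size of $\sys$.
\end{remark}

\subsection{Equations for Taylor coefficients}\label{taylor}

To exploit the theorem, we need two constructions of differential systems. The first one turns formal solutions into smooth ones. Given $\sys$, let $\sys^\flat$ be the system
\[
\partial_{z_0}u=0,\qquad R(z,u,D_zu)=(z_0^2+|z|^2)\,g,
\]
with a new variable $z_0$ and a new unknown $g\in\R^L$.

\begin{lemma}\label{flat}
The formal solutions of $\sys$ are exactly the Taylor series of the components $u$ of the smooth solutions of $\sys^\flat$. In addition, if $r\geq1$ is finite and $R(z,u,Du)$ has order at least $r+3$ for some formal series $u$, then $\sys^\flat$ has a solution of class $C^r$.
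\end{lemma}

\emph{Proof.} For a smooth solution of $\sys^\flat$, the Taylor series of $R(z,u,D_zu)$ is independent of $z_0$ and divisible by $z_0^2+|z|^2$. Looking at its lowest homogeneous term, we see that it is zero.

Conversely, realize a given formal series by a smooth function $u(z)$, and define $g$ as the quotient $R/(z_0^2+|z|^2)$, with $g(0,0)=0$. If the numerator has order at least $r+3$, the derivatives of $g$ of order $j\leq r$ are $O(|(z_0,z)|^{r+1-j})$. So $g$ is $C^r$. If the numerator is flat, this holds for every $r$.\ \ \ $\square$

\bigskip

The second construction encodes a directed graph $\A\subset\N^2$. A \emph{path} of $\A$ is a finite or infinite sequence $n_0,n_1,\dots$ with all $(n_i,n_{i+1})\in\A$. The series
\[
\beta_\A(t):=\sum_{i\in\N}\ \sum_{(j,l)\in\A}t_1^it_2^jt_3^l
\]
converges on the open unit polydisc.

\begin{lemma}\label{paths}
There are differential systems $\sys_\A$, obtained from a fixed polynomial system by adding the term $\beta_\A$ to one of its equations, such that $\sys_\A$ has a formal solution if and only if $\A$ has an infinite path. If $\A$ has a path $n_0,\dots,n_M$, then some formal series satisfy $\sys_\A$ up to terms of order at least $M$.
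\end{lemma}

\emph{Proof.} We use nine variables $(t,t',t'')\in(\R^3)^3$. An unknown can be forced to depend only on $t$ by equating its other derivatives to zero. We identify such a series with its array of coefficients, indexed by $(i,j,l)\in\N^3$.

Let us first see that the entrywise product of arrays can be expressed by polynomial first order equations with auxiliary unknowns. An array $\Theta$ is the entrywise product of $\Phi$ and $\Psi$ if and only if
\begin{equation}
\Phi(t')\Psi(t'')-\Theta(t'_1t''_1,t'_2t''_2,t'_3t''_3)=\sum_{\alpha=1}^3\big(t'_\alpha\partial_{t'_\alpha}-t''_\alpha\partial_{t''_\alpha}\big)\Xi_\alpha\label{had}
\end{equation}
for some series $\Xi_\alpha$. In fact, the right-hand sides are exactly the series containing no monomial in which $t'$ and $t''$ have the same exponent. Each of the three substitutions in \eqref{had} has the form $\Phi(\pi(t',t''))$, with $\pi$ polynomial and $\pi(0)=0$. It can be replaced by a new unknown $\widetilde\Phi$, subject to
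\[
D_t\widetilde\Phi=0,\qquad\widetilde\Phi-\Phi=\sum_{\alpha=1}^3(t_\alpha-\pi_\alpha)\,\Xi'_\alpha,
\]
with further unknowns $\Xi'_\alpha$.

Next, the array $I$ with all entries $1$ is defined by $(1-t_1)(1-t_2)(1-t_3)I=1$. The arrays with entries $j$ and $l$ are $t_2\partial_{t_2}I$ and $t_3\partial_{t_3}I$. The equations
\[
\partial_{t_2}[(1-t_2)n]=\partial_{t_3}[(1-t_3)n]=0,\qquad\partial_{t_1}(n-t_1n^+)=0
\]
say that the entries of $n$ are real numbers $n_i$ independent of $(j,l)$, and that those of $n^+$ are $n_{i+1}$. With three more unknown arrays $A,A',A''$, we can therefore impose, for all $(i,j,l)$,
\begin{gather}
n_i=A_{ijl}^2,\qquad(n_i-j)(n_i-j-1)=(A'_{ijl})^2,\label{int}\\
(n_i-j)^2+(n_{i+1}-l)^2-1+\mathbf 1_\A(j,l)=(A''_{ijl})^2.\label{edge}
\end{gather}
This defines $\sys_\A$. The series $\beta_\A$ appears only in \eqref{edge}.

Eqs. \eqref{int} can be solved for $A,A'$ exactly when every $n_i$ is in $\N$. In that case, for a given $i$, the left-hand side of \eqref{edge} is non-negative for all $(j,l)$ exactly when $(n_i,n_{i+1})\in\A$. This proves the first assertion. Given a path $n_0,\dots,n_M$, extend it by zeros. Then all the equations can be satisfied, except possibly \eqref{edge} for $i\geq M$, and the error is divisible by $t_1^M$.\ \ \ $\square$

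\subsection{Regularity and solvability criteria}

\begin{theorem}\label{gaps}
Each of the following situations occurs for some linearly controllable system \eqref{H} with polynomial Hamiltonian.
\begin{enumerate}
\item There is a smooth simple Lyapunov function, but no analytic one.
\item The matching conditions are formally solvable, but there is no smooth simple Lyapunov function, nor one of class $C^r$ for $r$ large.
\item There is a simple Lyapunov function of class $C^r$, but none of class $C^{r+1}$. Here $r$ is any given integer above an absolute constant, and only the potential depends on $r$.
\item There is a simple Lyapunov function of class $C^r$ for every finite $r$, but no smooth one.
\end{enumerate}
The functions asserted to exist can be taken non-degenerate, and the non-existence statements include the degenerate ones.
\end{theorem}

\emph{Proof.} By Theorem \ref{main}, it suffices to give suitable polynomial differential systems.

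1. Let $\sys$ be Euler's equation $z^2u'=u-z$. Its only formal solution is the divergent series $\sum_{j\geq1}(j-1)!\,z^j$. By Lemma \ref{flat}, $\sys^\flat$ has a smooth solution and no analytic one.

2. Put $\zeta=z_1+\mathrm iz_2$ and $u=u_1+\mathrm iu_2$, and take the real and imaginary parts of
\[
(\partial_{z_1}+\mathrm i\,\partial_{z_2})u=0,\qquad\zeta^2\,\partial_{z_1}u=u-\zeta.
\]
Euler's series in $\zeta$ is a formal solution. A $C^1$ solution would be holomorphic and would have that Taylor series, so none exists.

3. Take $zu'=(r+3)u+z^{r+3}$. The function $z^{r+3}\log|z|$, extended by $0$, is a solution of class $C^{r+2}$. For $z>0$, every solution differs from it by a constant multiple of $z^{r+3}$, so none is of class $C^{r+3}$. The size of this system does not depend on $r$.

4. The graph $\A=\{(j+1,j):j\in\N\}$ has paths of every finite length, but no infinite path. Since $\beta_\A=t_2/[(1-t_1)(1-t_2t_3)]$, the system $\sys_\A$ becomes polynomial when one equation is multiplied by this denominator, which is an invertible series. Call the result $\sys$. By Lemmas \ref{paths} and \ref{flat}, $\sys^\flat$ has solutions of every finite class and no smooth solution.\ \ \ $\square$

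\bigskip

For the systems of item 4, the simple CH and LCB methods of \cite{gsz} give no control law at all. Nevertheless, by Remark \ref{feedback}, these systems have control laws with simple Lyapunov functions of any finite smoothness. Items 1 and 2 show that a search among power series can fail in two ways: requiring convergence may discard every solution, and not requiring it may accept a system that has none.

Let us now turn to criteria. We give the set $2^{\N^2}$ of all graphs its product topology, which is compact.

\begin{theorem}\label{borel}
There are a ball $Q$, a kinetic term $G$ with polynomial coefficients and a continuous map $\A\mapsto h_\A$ from $2^{\N^2}$ to $C^\infty(Q)$ such that:
\begin{enumerate}
\item all the $h_\A$ are analytic, and the related systems \eqref{H} have the same controllable linearization;
\item the system with potential $h_\A$ has a smooth simple Lyapunov function if and only if $\A$ has an infinite path.
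\end{enumerate}
Consequently, the potentials for which a smooth simple Lyapunov function exists do not form a Borel set, either in $C^\infty(Q)$ or in this compact family.
\end{theorem}

\emph{Proof.} Apply Theorem \ref{main} to the systems $\sys_\A^\flat$, which all have the same size. Items 1 and 2 follow from Remark \ref{dep} and Lemmas \ref{flat} and \ref{paths}. By \eqref{tilde}, \eqref{F} and \eqref{h}, the potential is a fixed polynomial plus a fixed monomial times $\beta_\A$, evaluated at three of the coordinates $Z$. So it depends continuously on $\A$.

The set of trees on $\N$ that have an infinite branch is not Borel \cite[Theorem 27.1]{kechris}. Enumerate the finite sequences of natural numbers, and send each tree to the graph of its pairs (node, child). This map is continuous, and the tree has an infinite branch exactly when the graph has an infinite path. If the set of potentials in the statement were Borel, its preimage in the space of trees would be Borel too.\ \ \ $\square$

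\bigskip

Each Taylor coefficient of $h$ is a continuous function on $C^\infty(Q)$. So any condition formed from polynomial equalities and inequalities among them, by repeated use of countable conjunctions and disjunctions, defines a Borel set. By Theorem \ref{borel}, no such condition describes the analytic systems to which the simple CH and LCB methods locally apply. In this sense, the characterization by PDEs given in \cite{gsz} cannot be improved to one by integrability and positivity conditions, even infinitely many.

To finish, note that the general LCB method meets none of these difficulties. All our systems are linearly controllable, so near the origin of $T^*Q$ they have a linear stabilizing feedback with a quadratic Lyapunov function. The phenomena above come from requiring that function to be simple. We have not tried to optimize dimensions: in item 3 of Theorem \ref{gaps}, for instance, the construction gives $m=7$ and $k=88$. We do not know the least degree of underactuation at which they occur.

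\end{document}
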